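\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}

\title{\bf Fully Dynamic $(1+\eps)$-Approximation for the\\ Generalized Mean Densest Subgraph Problem with $p\ge 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The $p$-mean densest subgraph problem of \citet{veldt2021generalized} asks for a vertex set whose induced degrees have the largest $p$-th power mean. For $p=1$, a near-optimal solution can be maintained in polylogarithmic time per edge insertion or deletion. For $p>1$, previous algorithms are static. In this paper, we give a randomized data structure for simple unweighted $n$-vertex graphs that maintains a $(1+\eps)$-approximation for all $p\in[1,\infty]$ at once, with worst-case update time $(\eps^{-1}\log n)^{O(1)}$. Given $p$, it reports the approximate value in constant time and lists a corresponding set $S$ in time $O(|S|+\log(n/\eps))$. After any given update it is correct with high probability, even against an adaptive adversary who sees its entire memory. For the standard objective $p=1$, the method also handles edge-weighted graphs and hypergraphs against such an adversary, in time polynomial in the rank and polylogarithmic in the weights.

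\medskip
\noindent We also show that approximation is needed. Under the online matrix--vector conjecture, for every fixed $p>1$, maintaining the exact optimum takes worst-case update time $n^{1/3-o(1)}$, and a polynomial dependence on $1/\eps$ cannot be avoided.
\end{abstract}

\section{Introduction}

Finding a dense part of a graph is a basic task in graph mining. The most common measure of density is the average degree. It can be maximized exactly with network flows \citep{goldberg1984}, and within a factor of two by repeatedly deleting a vertex of smallest degree \citep{charikar2000}. In many applications the graph keeps changing and the answer is needed at all times. Following stories in social media is one example \citep{angel2012}.

\citet{veldt2021generalized} replaced the average of the degrees by their $p$-th power mean. The resulting family runs from the minimum degree at $p=-\infty$ to the maximum degree at $p=\infty$. For $p\ge1$ they gave an exact method based on submodular minimization, and a peeling algorithm with ratio $(p+1)^{1/p}$ that takes $O(mn)$ time on a graph with $n$ vertices and $m$ edges. Peeling is slow here because one deletion changes the marginal values of vertices two hops away. \citet{fan2023} observed that it is enough to recompute these values $O(\log n)$ times, which gives ratio $(2(p+1))^{1/p}$ in $O(m\log n)$ time. \citet{chekuri2023} updated the values lazily and obtained ratio $((p+1)/(1-\eps))^{1/p}$ in $O(pm\eps^{-1}\log^2n)$ time. Iterated peeling converges to the optimum, with a bound on the number of passes that depends on the largest marginal value \citep{cqt2022}. All of these algorithms work on a fixed graph.

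For $p=1$ the dynamic problem is well understood. \citet{bhattacharya2015} maintained a $(4+\eps)$-approximation in polylogarithmic amortized time. \citet{sawlani2020} reached $1+\eps$ deterministically in polylogarithmic worst-case time. Later work improved the time bounds and covered unweighted hypergraphs \citep{cq2022,chekuri2024,deman2026}. \citet{bera2022} allowed weighted hyperedges by random sampling, with an analysis for updates that do not depend on the sample. For $p<1$, the optimum is within a factor of two of the optimum for $p=1$ \citep[Proposition~3.4]{chekuri2023}, so these results already estimate it within $2+\eps$.

This leaves $p>1$, where we know of no $(1+\eps)$-approximation with subpolynomial update time. For an integer $p$, one can view the objective as a count of stars and apply a hypergraph algorithm. However, an edge at a vertex of degree $D$ lies in about $D^{p-1}$ stars, and for other $p$ there are no stars to count. A second difficulty is that edges differ greatly in value. Take $p=2$ and a vertex $u$ in a $d$-regular graph. Each edge at $u$ is worth about $d$, while one new edge from $u$ to a hub of degree $d^2$ is worth as much as all of them together. The algorithms for $p=1$ balance loads edge by edge, and would have to revisit many edges at $u$ to absorb this one update.

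Our algorithm has two parts. First, we approximate $x^p$ by a piecewise linear function with few pieces and bounded slope. Each piece becomes an auxiliary node of a weighted hypergraph of rank three. Auxiliary nodes for linear pieces are a known device \citep{stobbe2010,veldt2021cardinality}. What matters here is that the slope can be capped, because a vertex whose degree reaches the cap is the center of a star that is already dense enough. Second, we remove the weights by sampling. Sampling is known to preserve density \citep{mcgregor2015}, but an adaptive adversary can defeat it by deleting and reinserting an edge until it is not sampled. We assign each hyperedge to one of its nodes, cut the assigned hyperedges into bundles, and redraw the whole sample of a bundle whenever it changes. A balanced assignment ensures that each node set depends on few bundles. We can then take a union bound over all the draws that the adversary might choose to keep. Resampling was used against adaptive adversaries by \citet{bernstein2022}, for other kinds of sparsifiers.

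\medskip
Our \textbf{contributions} are as follows.
\begin{itemize}
\item We give a Monte Carlo data structure, \textsc{DynMean}, that maintains a $(1+\eps)$-approximate $p$-mean densest subgraph of a simple unweighted graph for all $p\in[1,\infty]$ at once. It works against an adaptive adversary and has worst-case update time $(\eps^{-1}\log n)^{O(1)}$, with an absolute constant in the exponent. The same holds for any one Orlicz mean of the degrees fixed in advance (Theorem~\ref{thm:main}).
\item For $p=1$, we obtain a $(1+\eps)$-approximation for edge-weighted graphs and hypergraphs against an adaptive adversary. The worst-case update time is polynomial in the rank and $1/\eps$, and polylogarithmic in the size and the weights (Corollary~\ref{cor:weighted}).
\item Under the online matrix--vector conjecture, for every fixed $p>1$ we rule out worst-case update time $O(n^{1/3-\gamma})$, $\gamma>0$, for maintaining the optimum to relative error $c_p/n$, where $c_p>0$ is a constant (Theorem~\ref{thm:lower}). \citet{henzinger2015} proved such a bound for the exact problem with $p=1$.
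\end{itemize}

\section{Technical Preliminaries}\label{sec:pre}

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices. For $v\in S\subseteq V$, let $d_v(S)$ be the number of neighbors of $v$ in $S$. We write $x_+=\max\{x,0\}$. A power of two may have a negative exponent.

\paragraph{Dense Subgraph Problems}
For nonempty $S$ and $1\le p<\infty$, the $p$-density of $S$ is
\[
M_p(S)=\Big(\frac1{|S|}\sum_{v\in S}d_v(S)^p\Big)^{1/p},
\]
and $M_\infty(S)=\max_{v\in S}d_v(S)$. Let $\OPT_p=\max_S M_p(S)$. The standard inequalities between norms give
\begin{equation}\label{eq:norms}
M_{p'}(S)\le M_{p}(S)\le n^{1/p'-1/p}M_{p'}(S)\qquad(1\le p'\le p\le\infty).
\end{equation}

Our proofs use only the convexity of $x^p$, so we work with a larger family. Call $\varphi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is convex, $\varphi(0)=0$ and $\varphi(1)=1$. Its \emph{Orlicz mean} is
\[
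M_\varphi(S)=\inf\Big\{M>0:\ \sum_{v\in S}\varphi(d_v(S)/M)\le|S|\Big\},
\]
and $\OPT_\varphi=\max_SM_\varphi(S)$. For $\varphi(x)=x^p$ this is $M_p$. An admissible function is continuous and nondecreasing, and $\varphi(ax)\ge a\varphi(x)$ for $a\ge1$.

\begin{fact}\label{fact:orlicz}
For $M>0$ and nonempty $S$, we have $M_\varphi(S)\ge M$ if and only if $\sum_{v\in S}\varphi(d_v(S)/M)\ge|S|$. If $G$ has an edge, then $1\le\OPT_\varphi\le n$.
\end{fact}
\begin{proof}
If $S$ spans no edge, both conditions fail. Otherwise the sum is a continuous function of $M$ that goes from $\infty$ to $0$ and is strictly decreasing wherever it is positive. This gives the equivalence. A single edge has $M_\varphi=1$, and $\varphi(d/n)\le1$ for every degree $d$.
\end{proof}

\paragraph{Hypergraphs}
A hypergraph has a node set $U$, a positive integer \emph{cost} $c_v$ for each node, and a multiset of nonempty hyperedges with positive \emph{weights}. It has rank $r$ if no hyperedge has more than $r$ nodes. For $X\subseteq U$, let $c(X)$ be the total cost of $X$, and let $w(X)$ be the total weight of the hyperedges contained in $X$.

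\paragraph{The Dynamic Model}
The vertices, nodes and costs are fixed. There are no edges at the start, and an update inserts or deletes one edge or hyperedge. An \emph{adaptive adversary} chooses each update after seeing the whole memory of the algorithm and all random bits used so far. Arithmetic operations, drawing a random index, and evaluating $\varphi$ have unit cost. We evaluate $\varphi$ only during initialization. Solutions are stored implicitly and listed on request.

\section{Structure Property of the Generalized Mean Objective}\label{sec:structure}

In this section, we turn the question of whether $\OPT_\varphi$ exceeds a guess $M>0$ into a density question about a hypergraph. Fix an admissible $\varphi$ and a power of two $\delta\le1/4$. Let
\[
\beta=1+\delta,\qquad L=\lceil\log_\beta n\rceil+1,\qquad J=\lceil\log_2(n/\delta)\rceil,\qquad \psi(x)=\varphi(x/M).
\]
Set $t_0=0$ and $t_j=\beta^{j-1}$ for $1\le j\le L$, so that $t_L\ge n$. Let $\hat\psi$ be the piecewise linear interpolation of $\psi$ at these points, and let $\sigma_j$ be its slope on $[t_j,t_{j+1}]$. By convexity, $\hat\psi\ge\psi$ on $[0,t_L]$ and $0\le\sigma_0\le\dots\le\sigma_{L-1}$.

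Let $\bar\sigma_j$ be $\min\{\sigma_j,4/\delta\}$ rounded down to a multiple of $2^{-J}$. With $\bar\sigma_{-1}=0$, put $a_j=\bar\sigma_j-\bar\sigma_{j-1}\ge0$ and
\[
g(x)=\sum_{j=0}^{L-1}a_j\,(x-t_j)_+ .
\]
Then $g$ has slope $\bar\sigma_j$ on $[t_j,t_{j+1}]$, and $\sum_ja_j\le4/\delta$.

\begin{lemma}\label{lem:g}
\emph{(a)} $g(d)\le\psi(\beta d)$ for every integer $d\in[0,n]$.

\emph{(b)} $g(\beta x)\ge\min\{\psi(x)-\delta,\,4x\}$ for every real $x\in[0,n]$.
\end{lemma}
\begin{proof}
(a) The case $d=0$ is clear. Otherwise $d\in[t_j,t_{j+1}]$ for some $j\ge1$, and $g(d)\le\hat\psi(d)\le\psi(t_{j+1})\le\psi(\beta d)$.

(b) Suppose $\sigma_j\le4/\delta$ for all $j$ with $t_j<x$. Then $g(\beta x)\ge g(x)\ge\hat\psi(x)-2^{-J}x\ge\psi(x)-\delta$. Otherwise $g$ has slope $4/\delta$ on all of $[x,\infty)$, so $g(\beta x)\ge(4/\delta)\,\delta x=4x$.
\end{proof}

\begin{definition}\label{def:H}
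Let $\Lambda=L/\delta$, an integer. The hypergraph $H_M$ has the following nodes and hyperedges.
\begin{itemize}
\item Every $v\in V$ is a node of cost $\Lambda$.
\item For $v\in V$ and $0\le j<L$, there is a node $z_{v,j}$ of cost $\lfloor\Lambda a_jt_j\rfloor+1$.
\item For every edge $uv\in E$ and every $j$ with $a_j>0$, there are two hyperedges $\{u,v,z_{u,j}\}$ and $\{u,v,z_{v,j}\}$, each of weight $\Lambda a_j$.
\end{itemize}
\end{definition}

The nodes and costs do not depend on $E$, and an update of $G$ causes at most $2L$ updates of $H_M$. Every weight is a multiple of $2^{-J}$ and is at most $4L/\delta^2$, whatever $\varphi$ is. For a node set $X$ with $S=X\cap V$,
\begin{equation}\label{eq:w}
w(X)=\sum_{v\in S}\ \sum_{j:\,z_{v,j}\in X}\Lambda a_j\,d_v(S).
\end{equation}

\begin{lemma}\label{lem:sound}
If $X$ is nonempty and $w(X)\ge c(X)$ in $H_M$, then $S=X\cap V$ is nonempty and $M_\varphi(S)\ge M/\beta$.
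\end{lemma}
\begin{proof}
Since $w(X)>0$, the set $S$ is nonempty. The node $z_{v,j}$ costs at least $\Lambda a_jt_j$, so \eqref{eq:w} gives
\[
0\le w(X)-c(X)\le\sum_{v\in S}\ \sum_{j:\,z_{v,j}\in X}\Lambda a_j(d_v(S)-t_j)-\Lambda|S|
\le\Lambda\Big(\sum_{v\in S}g(d_v(S))-|S|\Big).
\]
By Lemma~\ref{lem:g}(a), $\sum_{v\in S}\varphi(\beta d_v(S)/M)\ge|S|$. Now apply Fact~\ref{fact:orlicz}.
\end{proof}

The converse holds in spite of the cap on the slope.

\begin{lemma}\label{lem:complete}
If $\OPT_\varphi\ge\beta^4M$, then $H_M$ has a nonempty set $X$ with $w(X)\ge\beta c(X)$.
\end{lemma}
\begin{proof}
We first find a nonempty $S\subseteq V$ with
\begin{equation}\label{eq:goal}
\sum_{v\in S}g(d_v(S)/\beta)\ge\beta|S|.
\end{equation}
Let $T$ be an optimal set, and put $y_v=d_v(T)/\beta^2$. By Fact~\ref{fact:orlicz},
\[
\sum_{v\in T}\psi(y_v)\ge\beta^2\sum_{v\in T}\varphi\Big(\frac{d_v(T)}{\beta^4M}\Big)\ge\beta^2|T|.
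\]
If $\psi(y_v)-\delta\le4y_v$ for all $v\in T$, then Lemma~\ref{lem:g}(b) gives $\sum_{v\in T}g(\beta y_v)\ge(\beta^2-\delta)|T|\ge\beta|T|$, and we take $S=T$.

Otherwise some $v\in T$ has $\psi(y_v)-\delta>4y_v$, which forces $d=d_v(T)\ge1$. Let $S$ consist of $v$ and its $d$ neighbors in $T$. By Lemma~\ref{lem:g}(b) and $\beta^3\le2$,
\[
g(d_v(S)/\beta)\ge4d/\beta^2\ge2\beta d\ge\beta|S|.
\]
Since $g\ge0$, \eqref{eq:goal} holds again.

Now let $X=S\cup\{z_{v,j}:v\in S,\ t_j<d_v(S)/\beta\}$. The node $z_{v,j}$ costs at most $\Lambda a_jt_j+1$, and $L+\Lambda=\beta\Lambda$. Hence
\[
w(X)/\beta-c(X)\ge\Lambda\sum_{v\in S}g(d_v(S)/\beta)-L|S|-\Lambda|S|\ge0.\qedhere
\]
\end{proof}

\section{Algorithms}

It remains to test the density of a changing hypergraph whose weights span a polynomial range. We first treat equal weights, then general weights, and finally assemble \textsc{DynMean}.

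\subsection{Load Balancing for Hyperedges of Equal Weight}

The routine in this subsection follows the local balancing and round-robin methods of \citet{kopelowitz2014}, \citet{sawlani2020} and \citet{chekuri2024}. We need node costs, hyperedges and a bound on reassignments together, so we give a full proof.

Suppose every hyperedge has the same weight $\omega\le1$. Fix a positive integer $Q$ and let $\mu=1+1/Q$. Each hyperedge is split into $Q$ \emph{copies} of weight $\omega/Q$, and each copy is \emph{owned} by one of its nodes. Node $v$ has a counter $n_v$, which between operations equals the number of copies it owns. Its \emph{load} is $\omega n_v/(Qc_v)$, and its \emph{height} $x_v$ is one plus its load. Changing $n_v$ by one changes $x_v$ by a factor of at most $\mu$.

Every owned copy $e$ has a \emph{stamp} $s_e$, which is a recent height of its owner. Node $v$ keeps the copies it owns in each of two doubly linked queues, $\mathrm{Up}(v)$ and $\mathrm{Down}(v)$. It also keeps all owned copies that contain it in a search tree ordered by stamp. To \emph{give} $e$ to $v$ means to make $v$ the owner, set $s_e:=x_v$, and append $e$ to both queues of $v$. An update of a hyperedge makes $Q$ calls to Algorithm~\ref{alg:balance}.

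\begin{algorithm}[ht]
\caption{Load Balancing (\textsc{Balance})}\label{alg:balance}
\textsc{Add}$(e)$:
\begin{enumerate}
\item[A1.] Let $v$ be a node of $e$ of least height. Give $e$ to $v$.
\item[A2.] Let $F$ be the first $Q+1$ copies in $\mathrm{Up}(v)$, or all of them if there are fewer. If some $e'\in F$ contains a node of height less than $x_v/\mu$, take $e'$ from $v$, set $e:=e'$, and go to A1.
\item[A3.] Increase $n_v$ by one. For each $e'\in F$, set $s_{e'}:=x_v$ and move $e'$ to the back of $\mathrm{Up}(v)$.
\end{enumerate}
\textsc{Remove}$(e)$:
\begin{enumerate}
\item[R1.] Let $v$ be the owner of $e$. Discard $e$.
\item[R2.] If some copy $e'$ containing $v$ has $s_{e'}>\mu^2x_v$, take $e'$ from its owner $u$, give it to $v$, set $v:=u$, and repeat R2.
\item[R3.] Decrease $n_v$ by one. For each of the first $Q+1$ copies $e'$ in $\mathrm{Down}(v)$, or all if there are fewer, set $s_{e'}:=\min\{s_{e'},x_v\}$ and move $e'$ to the back of $\mathrm{Down}(v)$.
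\end{enumerate}
\end{algorithm}

During a call, only the current node $v$ can own a number of copies different from its counter, and the difference is at most one. The last step removes this difference.

\begin{lemma}\label{lem:invariant}
After every step, each copy $e$ with owner $v$ satisfies
\[
\text{\emph{(i)}}\ \ s_e\le\mu^3x_u\ \text{ for all }u\in e,\qquad\qquad
\text{\emph{(ii)}}\ \ s_e/\mu\le x_v\le\mu s_e .
\]
\end{lemma}
\begin{proof}
(i) Step A1 sets the stamp to the least height in $e$. In A3, the test in A2 has failed and $x_v$ grows by a factor of at most $\mu$. So each new stamp is at most $\mu^2x_u$ for every node $u$ of its copy. Steps R2 and R3 never raise a stamp. A height drops only in R3. Just before that step, every copy containing $v$ has stamp at most $\mu^2x_v$, and $x_v$ then drops by a factor of at most $\mu$.

(ii) Suppose $x_v>s_e$. When $e$ was last given to $v$ we had $x_v=s_e$, so there is a last step $\tau$, at or after that one, following which $x_v\le s_e$. Any change of $s_e$ makes it equal to $x_v$, so $s_e$ has not changed since $\tau$. For the same reason, $e$ has not been treated in step A3 since $\tau$. Let $n'$ be the value of $n_v$ after $\tau$. At that moment $v$ owned at most $n'+1$ copies, so at most $n'$ were ahead of $e$ in $\mathrm{Up}(v)$. Each later increase of $n_v$ moved $Q+1$ of them behind $e$, and no copy moved ahead of $e$. Thus there were at most $n'/(Q+1)$ increases, and $n_v\le\mu n'$. So $x_v$ is at most $\mu$ times its value after $\tau$, which was at most $s_e$.

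Now suppose $x_v<s_e$. Take $\tau$ to be the last step following which $x_v\ge s_e$, and define $n'$ as before. Since $\tau$, the stamp has not changed and $e$ has not been treated in R3. The same count in $\mathrm{Down}(v)$ gives $n_v\ge n'-n'/(Q+1)=n'/\mu$. Hence $x_v\ge s_e/\mu$.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $N\ge2$, $0<\xi\le1$ and $Q\ge16\xi^{-2}\ln N$. Suppose the hypergraph has rank $r$, total cost at most $N$, and at most $N$ hyperedges at all times, each of weight $\omega\le1$. Then \textsc{Balance} takes $O(rQ^3\log N)$ time and makes $O(Q^2\log N)$ changes of ownership per update, in the worst case. Within this time it maintains the maximum load $\rho$ and a nonempty set $X$ such that
\[
w(Y)\le\rho\,c(Y)\ \text{ for all }Y\subseteq U,\qquad\qquad
1+\frac{w(X)}{c(X)}\ge\frac{1+\rho}{(1+\xi)^2}.
\]
For a set $V\subseteq U$ fixed in advance, $X\cap V$ can be listed in time $O(|X\cap V|+\log N)$.
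\end{lemma}
\begin{proof}
Heights lie in $[1,N+1]$ and do not change before the last step of a call. In \textsc{Add}, the height of the current node falls by a factor of more than $\mu$ in each repetition. In \textsc{Remove} it rises by such a factor, since $x_u\ge s_{e'}/\mu>\mu x_v$ by Lemma~\ref{lem:invariant}(ii). So a call has $O(Q\log N)$ repetitions. A tree operation takes $O(\log(NQ))=O(Q)$ time, so each repetition takes $O(rQ)$ time and the last step takes $O(rQ^2)$. Multiplying by the $Q$ calls gives the stated bounds.

A copy contained in $Y$ is owned by a node of $Y$. This gives $w(Y)\le\rho\,c(Y)$.

Let $X_i=\{v:x_v\ge(1+\rho)\mu^{-4i}\}$. By Lemma~\ref{lem:invariant}, a copy owned by a node of $X_i$ is contained in $X_{i+1}$. Since $c(X_0)\ge1$ and $c(U)\le N$, some integer $0\le i<\log_{1+\xi}N$ has $c(X_{i+1})\le(1+\xi)c(X_i)$. The bound on $Q$ and $\ln(1+\xi)\ge\xi/2$ give $\mu^{4i}\le e^{4i/Q}\le1+\xi$. For $X=X_{i+1}$ we obtain
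\[
c(X)+w(X)\ge\sum_{v\in X_i}c_vx_v\ge\frac{1+\rho}{1+\xi}\,c(X_i)\ge\frac{1+\rho}{(1+\xi)^2}\,c(X).
\]
Keep the nodes in a search tree ordered by height, with the total cost stored for each subtree. Then $\rho$ and $i$ are found in $O(Q\log N)$ time, and $X$ is represented by its height threshold. A second tree on $V$ alone supports the listing.
\end{proof}

We call $\xi$ the \emph{accuracy} of an instance of \textsc{Balance}.

\subsection{Handling Weights against an Adaptive Adversary}

Now consider a hypergraph of rank $r$ with total cost at most $N$ and at most $N$ hyperedges at all times. Its weights are multiples of $2^{-J}$ in $(0,K]$, where $N\ge2$ and $J,K\ge1$ are integers. Let $\delta\le1/4$ be an error parameter and $\zeta\in(0,1)$ a failure probability. Set $\xi=\delta/16$, let $B$ be the largest power of two that is at most $\xi/(J+1)$, and let
\[
\eta=\frac{\xi}{8(J+1)},\qquad P=\frac{NK}{B},\qquad
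k=\Big\lceil\frac1{2\eta^2}\ln\frac{4(P^2+N)}{\zeta}\Big\rceil .
\]

\paragraph{Classes}
We split a hyperedge of weight $a$ into $\lfloor a\rfloor$ \emph{pieces} of weight $1$, and at most one piece of weight $2^{-j}$ for each $1\le j\le J$. Each piece has the same nodes as the hyperedge. For $0\le j\le J$, the pieces of weight $2^{-j}$ form \emph{class} $j$. Each class has at most $KN$ pieces and its own instance of \textsc{Balance} with accuracy $1$. For these instances, $Q$ is the least power of two that is at least $\max\{1/B,\,16\ln(KN)\}$. Let $\rho_j$ be the maximum load in class $j$.

\paragraph{Bundles}
For each node $v$ and class $j$, we keep the copies owned by $v$ in a list. The list is stored in a balanced tree that allows access by position. A new copy is appended, and a removed copy is replaced by the last one. We cut the list into consecutive blocks of $2^jQB$ copies. A full block is a \emph{bundle} of $v$, and it has weight exactly $B$. Only the last block can be incomplete. One change of ownership affects $O(1)$ bundles, and there are never more than $P$ bundles.

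\paragraph{Samples}
A \emph{sample} of a bundle consists of $k$ independent uniform draws from its copies. Each drawn copy becomes a hyperedge of weight $B/k$ in a hypergraph $\widetilde H$ with the same nodes and costs. We write $\widetilde w$ for weights in $\widetilde H$. This hypergraph has at most $kP$ hyperedges. We run one more instance of \textsc{Balance} on it, with accuracy $\xi$ and $\lceil16\xi^{-2}\ln(kP)\rceil$ copies per hyperedge. Let $\widetilde\rho$ be its maximum load.

\begin{algorithm}[ht]
\caption{Weighted Density Test (\textsc{Test})}\label{alg:test}
\begin{algorithmic}
\State \textbf{Input}: the insertion or deletion of a weighted hyperedge
\State \textbf{Output}: \no, or \yes{} with a node set. Before the first update the answer is \no.
\State Insert or delete its pieces in their classes, and update the lists.
\State Discard the samples of all bundles that were changed or destroyed.
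\State Discard the oldest remaining sample, if there is one.
\State Draw a fresh sample for every bundle that has none.
\State Pass the changes of $\widetilde H$ to its instance of \textsc{Balance}.
\If{$\rho_j\ge7$ for some $j$} answer \yes{} with the set maintained for class $j$
\ElsIf{$\widetilde\rho\ge1+10\xi$} answer \yes{} with the set maintained for $\widetilde H$
\Else{} answer \no
\EndIf
\end{algorithmic}
\end{algorithm}

The adversary can force a bundle to be redrawn until it likes the outcome. So the samples present at a given time need not be independent or uniform. The next lemma shows that they are accurate all the same.

\begin{lemma}\label{lem:sample}
Fix an adaptive adversary and an integer $t$. With probability at least $1-\zeta$, the following holds after update $t$: if $\rho_j<7$ for all $j$, then
\[
|\widetilde w(Y)-w(Y)|\le2\xi\,c(Y)\qquad\text{for all }Y\subseteq U.
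\]
\end{lemma}
\begin{proof}
When a sample is drawn, fewer than $P$ older samples exist. Every later update discards either this sample or an older one. Hence all samples present after update $t$ were drawn in the last $P$ updates. An update draws at most $P$ samples. Give the $i$-th sample drawn in update $\tau$ the label $(\tau,i)$. The labels of the present samples then lie in the fixed set
\[
\mathcal T=\{(\tau,i):t-P<\tau\le t,\ 1\le i\le P\},\qquad|\mathcal T|=P^2 .
\]
For $\lambda\in\mathcal T$ and $Y\subseteq U$, consider the bundle for which sample $\lambda$ is drawn, as it is at that moment. Let $D_\lambda(Y)$ be the fraction of the $k$ drawn copies contained in $Y$, minus the fraction of the bundle contained in $Y$. If no sample receives the label $\lambda$, let $D_\lambda(Y)=0$.

The history before this sample, including the choices of the adversary, determines whether it is drawn and from which bundle. The $k$ draws use fresh randomness. By Hoeffding's lemma \citep{hoeffding1963}, for every real $s$,
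\[
\mathbb E\big[e^{sD_\lambda(Y)}\mid\text{history}\big]\le e^{s^2/(8k)} .
\]
Fix nonempty sets $I\subseteq\mathcal T$ and $Y\subseteq U$. Conditioning on the labels in time order gives $\mathbb E\exp(s\sum_{\lambda\in I}D_\lambda(Y))\le\exp(s^2|I|/(8k))$. Markov's inequality then gives $\Pr[|\sum_{\lambda\in I}D_\lambda(Y)|>a]\le2e^{-2ka^2/|I|}$ for $a>0$. Put $\theta=e^{-2k\eta^2}\le\zeta/(4(P^2+N))$. The inequality
\begin{equation}\label{eq:allI}
\Big|\sum_{\lambda\in I}D_\lambda(Y)\Big|\le\eta\,(|I|+|Y|)
\end{equation}
therefore fails with probability at most $2\theta^{|I|+|Y|}$. It is trivial if $I$ or $Y$ is empty. Since $|U|\le N$, the probability that it fails for some pair is at most
\[
2\big((1+\theta)^{P^2+N}-1\big)\le4\theta(P^2+N)\le\zeta .
\]

Assume that \eqref{eq:allI} holds for all pairs and that all $\rho_j<7$. Fix $Y$. Every copy contains its owner, so only copies owned by nodes of $Y$ contribute to $w(Y)$ or $\widetilde w(Y)$. Those in incomplete blocks weigh at most $(J+1)B|Y|\le\xi c(Y)$ in total. Let $I$ be the set of labels of the present samples of the bundles of nodes in $Y$. The load bounds give $B|I|\le7(J+1)c(Y)$. None of these bundles has changed since its sample was drawn, and \eqref{eq:allI} applies to $I$ because it holds for every set of labels. Thus
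\[
|\widetilde w(Y)-w(Y)|\le\xi c(Y)+B\eta(|I|+|Y|)\le\xi c(Y)+8(J+1)\eta\,c(Y)=2\xi c(Y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:test}
Under the assumptions of this subsection, \textsc{Test} has worst-case update time polynomial in $r$, $K$, $J$, $1/\delta$ and $\log(N/\zeta)$. For every adaptive adversary and every $t$, the following hold after update $t$ with probability at least $1-\zeta$.
\begin{itemize}
\item If it answers \yes{} with the set $X$, then $X$ is nonempty and $w(X)\ge c(X)$.
\item If it answers \no, then $w(Y)<(1+\delta)c(Y)$ for every nonempty $Y$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\rho_j\ge7$, Lemma~\ref{lem:balance} shows that the pieces of class $j$ inside $X$ alone weigh at least $(8/4-1)c(X)=c(X)$. Otherwise assume the conclusion of Lemma~\ref{lem:sample}. If $\widetilde\rho\ge1+10\xi$, then
\[
\frac{\widetilde w(X)}{c(X)}\ge\frac{2+10\xi}{(1+\xi)^2}-1\ge(2+10\xi)(1-2\xi)-1\ge1+2\xi ,
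\]
and so $w(X)\ge c(X)$. If $\widetilde\rho<1+10\xi$, every nonempty $Y$ has $w(Y)<(1+12\xi)c(Y)\le(1+\delta)c(Y)$.

An update involves at most $K+J$ pieces. Each piece causes $O(Q^2\log(KN))$ changes of ownership, and each change affects $O(1)$ bundles. Each affected bundle, and the one with the oldest sample, causes at most $2k$ updates of $\widetilde H$. By Lemma~\ref{lem:balance}, all this work is polynomial in the stated parameters, for every outcome of the random draws.
\end{proof}

Theorem~\ref{thm:test} already gives the result for the standard objective with weights.

\begin{corollary}\label{cor:weighted}
Let $0<\eps\le1$ and let $C>0$ be a constant. Consider a dynamic hypergraph of rank $r$ on $n$ nodes, with at most $m$ hyperedges and integer weights in $[1,W]$. One can maintain a $(1+\eps)$-approximation of $\OPT=\max_{X\ne\emptyset}w(X)/|X|$, and a set attaining it, in worst-case update time $(r\eps^{-1}\log(nmW))^{O(1)}$. Against any adaptive adversary, the output after any given update is correct with probability at least $1-n^{-C}$.
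\end{corollary}
\begin{proof}
Let $\delta=\eps/16$ and $J=\lceil\log_2(m/\delta)\rceil$. For each power $M$ of $1+\delta$ in $[1/(4r),2mW]$, run \textsc{Test} with unit costs. Replace each weight $a$ by $\min\{a/M,2r\}$ rounded down to a multiple of $2^{-J}$, and drop zero weights. Choose $\zeta$ so that all tests are correct with probability $1-n^{-C}$.

A \yes{} comes with a set of original density at least $M$. Conversely, let $\OPT\ge(1+2\delta)M$. If some hyperedge was capped, its nodes have new density at least $2$. If not, rounding loses total weight at most $\delta$, so an optimal set has new density at least $1+\delta$. In both cases the answer is \yes. When there is a hyperedge, $1/r\le\OPT\le mW$. So some guess is answered \yes, and the largest such guess has $\OPT\le(1+2\delta)(1+\delta)M\le(1+\eps)M$.
\end{proof}

\subsection{Dynamic Algorithm when $p\ge1$}

Algorithm~\ref{alg:main} runs one test for each guess of the optimum. To serve all $p$, we run it for a grid of exponents whose reciprocals are equally spaced.

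\begin{algorithm}[ht]
\caption{Dynamic Generalized Mean Densest Subgraph (\textsc{DynMean})}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: vertex set $V$, admissible $\varphi$, parameter $0<\eps\le1$
\State \textbf{Initialize}: let $\delta$ be the power of two in $(\eps/32,\eps/16]$. For $M=\beta^{-4},\beta^{-3},\dots,\beta^L$, start an instance of \textsc{Test} on $H_M$.
\State \textbf{Update}: insert or delete the hyperedges of the given edge in every $H_M$. Record the largest $M$ whose test answers \yes, and its set $X$.
\State \textbf{Output}: the value $A=M/\beta$ and the set $S=X\cap V$. If all tests answer \no, output $A=0$ and any single vertex.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and let $C>0$ be a constant. There is a randomized data structure for a simple unweighted $n$-vertex graph under edge insertions and deletions, with initialization time $n(\eps^{-1}\log n)^{O(1)}$ and worst-case update time $(\eps^{-1}\log n)^{O(1)}$, that answers the following queries. Given $p\in[1,\infty]$, it returns a value $A$ in $O(1)$ time, and on request lists a set $S$ in $O(|S|+\log(n/\eps))$ time. For every adaptive adversary and every $t$, with probability at least $1-n^{-C}$, the answers after update $t$ satisfy, for all $p\in[1,\infty]$,
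\[
\frac{\OPT_p}{1+\eps}\le A\le M_p(S)\le\OPT_p .
\]
The same bounds hold for $M_\varphi$, for any one admissible $\varphi$ given at initialization.
\end{theorem}
\begin{proof}
First fix $\varphi$. Each $H_M$ meets the assumptions of Theorem~\ref{thm:test} with $r=3$, $K=4L/\delta^2$, the $J$ of Section~\ref{sec:structure}, and $N=(n/\eps)^{O(1)}$. Every update of $G$ causes the same number of updates of $H_M$, so update $t$ of $G$ ends at a fixed update of each test. Take $\zeta=n^{-C}/(L(L+5))$, and suppose all $L+5$ tests are correct at that time.

If $G$ has no edge, all tests answer \no{} and the output is exact. Otherwise $\OPT_\varphi\ge1$, so the guess $\beta^{-4}$ is answered \yes{} by Lemma~\ref{lem:complete}. Let $M$ be the largest guess answered \yes. Either $M=\beta^L\ge n$, or the guess $\beta M$ is answered \no. By Fact~\ref{fact:orlicz} and Lemma~\ref{lem:complete}, in both cases $\OPT_\varphi\le\beta^5M$. With Lemma~\ref{lem:sound} this gives
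\begin{equation}\label{eq:six}
\beta^{-6}\OPT_\varphi\le A\le M_\varphi(S).
\end{equation}

Next, run \textsc{DynMean} with $\varphi(x)=x^{p_i}$ for $p_i=L/i$, $i=1,\dots,L$. All $L(L+5)$ tests are correct with probability at least $1-n^{-C}$. Answer a query $p$ from instance $i=\max\{1,\lceil L/p\rceil\}$. Then $0\le1/p_i-1/p\le1/L$ and $n^{1/L}\le\beta$. By \eqref{eq:norms} and \eqref{eq:six},
\[
M_p(S)\ge M_{p_i}(S)\ge A\ge\beta^{-6}\OPT_{p_i}\ge\beta^{-7}\OPT_p ,
\]
and $\beta^7\le e^{7\eps/16}\le1+\eps$.

An update of $G$ causes $O(L^3)$ updates of tests. The numbers $L$, $K$, $J$, $1/\delta$ and $\log(N/\zeta)$ are all $(\eps^{-1}\log n)^{O(1)}$, with bounds that do not depend on $\varphi$. Theorem~\ref{thm:test} gives the update time, and Lemma~\ref{lem:balance} gives the listing time. Initialization computes the numbers $a_j$ and creates empty structures for the $n(L+1)$ nodes of each instance of \textsc{Balance}.
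\end{proof}

\noindent\textbf{Remark}: We have not optimized the exponent. With $\ell=\log(n/\eps)$, an edge has $O(\ell^2\eps^{-3})$ pieces in each of $O(\ell^2\eps^{-2})$ tests. A piece affects $O(\ell^3\eps^{-2})$ bundles, a sample has size $O(\ell^3\eps^{-2})$, and an update of $\widetilde H$ takes $O(\ell^4\eps^{-6})$ time. The product is $O(\ell^{14}\eps^{-15})$.

\section{Lower Bound for High Accuracy}

The online matrix--vector (OMv) conjecture says that, for every $\gamma>0$, no bounded-error algorithm multiplies a Boolean $q\times q$ matrix by $q$ vectors, given one at a time, in total time $O(q^{3-\gamma})$. We use the following consequence, proved by \citet{henzinger2015}. Even after polynomial-time preprocessing of a Boolean $q\times q$ matrix $Z$, no algorithm with error probability at most $1/3$ computes the Boolean products $y^{\top}Zy'$ for $q$ online pairs of vectors $(y,y')$ in total time $O(q^{3-\gamma})$.

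\begin{theorem}\label{thm:lower}
For every real $p>1$ there is $c_p>0$ such that the following holds under the OMv conjecture, for every $\gamma\in(0,1/3)$. No data structure with polynomial preprocessing time, worst-case update time $O(n^{1/3-\gamma})$ and query time $O(n^{2/3-\gamma})$ answers each query, with probability at least $2/3$, by a value in $[\OPT_p/(1+c_p/n),\,\OPT_p]$. This holds even if the updates are fixed in advance.
\end{theorem}
\begin{proof}
Let $Z$ be a Boolean $q\times q$ matrix with $q\ge2$. Let $d=\kappa q$ for an integer constant $\kappa$, and put
\[
a=d^p-(d-1)^p,\qquad b=(d+1)^p-d^p .
\]
Then $b-a>0$ has order $d^{p-2}$, while $a\ge p(d-1)^{p-1}$ and $b\le p(d+1)^{p-1}$. So we can choose $\kappa\ge6$, depending only on $p$, with
\[
b\le\Big(1+\frac1{2q}\Big)a\qquad\text{and}\qquad b\le d^p/2 .
\]

\emph{Construction.} The graph consists of \emph{groups} of $d+1$ vertices, each of which starts as a clique. There is a group for each row, for each column, and for each cell $(i,j)$ with $Z_{ij}=1$. From each cell group we delete two edges. We join it by one \emph{link} edge to the group of its row and by another to the group of its column. In each row or column group we choose one \emph{switch} edge. The deleted edges, links and switches are chosen pairwise vertex-disjoint. We add isolated vertices so that $n=(q^2+2q)(d+1)=\Theta(q^3)$. All of this is preprocessing.

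Given $(y,y')$, we make the switch of row $i$ present exactly when $y_i=1$, and the switch of column $j$ present exactly when $y'_j=1$. This takes at most $2q$ updates. A group whose switch is absent is \emph{off}. Let $F(S)=\sum_{v\in S}(d_v(S)^p-d^p)$. If $S$ is a union of groups, then
\begin{equation}\label{eq:F}
F(S)=2b\cdot\#\{\text{links inside }S\}-4a\cdot\#\{\text{cell groups in }S\}-2a\cdot\#\{\text{off groups in }S\}.
\end{equation}

\emph{Case $y^{\top}Zy'=1$.} Choose $i,j$ with $y_i=Z_{ij}=y'_j=1$. The three corresponding groups form a set with $F(S)=4(b-a)$ and $|S|=3(d+1)$. Hence $\OPT_p\ge d\,(1+\Omega(d^{-3}))$, which exceeds $d(1+c_p/n)$ for a small enough $c_p$.

\emph{Case $y^{\top}Zy'=0$.} We show that $F(S)\le0$ for all $S$, so that $\OPT_p\le d$. Removing the added isolated vertices from $S$ only increases $F$. Suppose $S$ meets a group in a part $T$ with $1\le|T|\le d$. Removing $T$ lowers at most $\min\{|T|,q\}$ terms of $F$ outside $T$, each by at most $b$. If $|T|\ge3q$, then no term of $T$ is positive, and at least $2q$ vertices of $T$ have no link and so have degree at most $d-1$. The terms of $T$ then sum to at most $-2qa\le-qb$. If $|T|<3q$, every vertex of $T$ has degree at most $d/2$, so its term is at most $-d^p/2\le-b$. In either case removing $T$ does not decrease $F$.

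We may therefore assume that $S$ is a union of groups. In \eqref{eq:F}, count each link with its cell group. A cell group with at most one link inside $S$ contributes at most $2b-4a\le0$. A cell group with two links inside $S$ contributes $4(b-a)$, and it is linked to an off group in $S$. An off group has at most $q$ links and contributes $-2a\le-4q(b-a)$. Thus $F(S)\le0$.

The reported value therefore exceeds $d$ exactly when $y^{\top}Zy'=1$, provided the query is answered correctly. We take the majority over $O(\log q)$ independent instances, so that all $q$ pairs are answered correctly with probability at least $2/3$. Each instance receives $O(q^2)$ updates and $q$ queries. The total time is $O(q^{3-3\gamma}\log q)$, contradicting the conjecture.
\end{proof}

Taking $\eps=c_p/n$ shows that, under the conjecture, the update time in Theorem~\ref{thm:main} cannot be improved to $\eps^{-\alpha}(\log n)^{O(1)}$ for any $\alpha<1/3$, even for a single fixed $p>1$.

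\section{Conclusion}

We have shown that near-optimal $p$-mean densest subgraphs of an unweighted graph can be maintained for all $p\ge1$ in polylogarithmic worst-case time per update, with high probability against an adaptive adversary. Under the OMv conjecture, exact values cannot be maintained this fast for any fixed real $p>1$. Three questions remain open. Our algorithm is randomized, while the one for unweighted graphs and $p=1$ is deterministic. We allow edge weights only for $p=1$, because the star argument in Lemma~\ref{lem:complete} caps the slope but not the weight of a single edge. Finally, our exponents are large and we report no experiments, so a practical version will need a sharper analysis.

\end{document}
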